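# Near-Optimal Region Identification with Rounded Tolerances: Minimax Complexity and Randomized Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who weighs simulated performance against cost needs the designs that lie within a tolerance of the optimum. For a Matérn response surface of smoothness $\nu$ in dimension $d$, Zheng, Wang, Wang and Ng (2026) show that identifying these regions with error $\eta$ takes $\widetilde\Theta(\eta^{-(2\nu+d)/\nu})$ evaluations. Their guarantee treats every tolerance as exact. We ask what changes if each tolerance may be rounded down by at most $w$, while the error at the rounded tolerance must still be $\eta$. We determine the minimax number of evaluations up to logarithmic factors, jointly in $\eta$, $w$ and the failure probability $\delta$, for one tolerance and for all tolerances together. For fixed $w$ and $\delta$ it is
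$$\widetilde\Theta\bigl(\eta^{-(2\nu+d)/(\nu+\min\{\nu,1/2\})}\bigr).$$
When $\nu\le1/2$, this is the square root of the exact-tolerance cost. No regularity of the region boundaries is assumed. Over a wide range of parameters, the cost is polynomial in $1/\delta$. A procedure that refines around randomly shifted thresholds attains these rates, and the lower bounds apply even to procedures that report only least-cost decisions.

## 1 Introduction

A simulation study often supports a decision that also depends on a criterion outside the simulation, such as cost. The decision maker then takes the cheapest design in the acceptable region
$$\mathcal S_\tau=\{x\in\mathcal X:f^\star-f(x)<\tau\},$$
where $f$ is expected performance and $f^\star$ is its maximum. Zheng et al. (2026) study the estimation of these regions for all $\tau\in[0,T]$, with membership left open only within $\eta$ of the threshold. They find that this requires the same power $\eta^{-(2+d/\nu)}$ as estimating the whole response surface. For one prespecified tolerance, they prove a lower bound of order $\eta^{-2-(d-1)/\nu}$.

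In that formulation, $\eta$ controls both how precisely the tolerance is respected and how sharply accepted designs are separated from rejected ones. These needs can differ. Suppose a warehouse manager asks for the cheapest replenishment policy whose fill rate is within five points of the best. She is unlikely to object if the study uses 4.8 points. She will object if a rejected policy beats the selected one in both cost and fill rate. The separation must be sharp, but its location is negotiable.

Work on level-set estimation does not use this freedom. The level is prescribed, directly or relative to the maximum (Gotovos et al. 2013, Mason et al. 2022), and faster rates come from geometric or margin conditions at that level (Shekhar and Javidi 2019, Bachoc et al. 2021, Croci et al. 2025). Katariya et al. (2019) let the data locate a split among finitely many alternatives, but require the particular split with the largest gap. This leaves two questions:

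- **Q1:** *How many evaluations are needed if each tolerance may be rounded by $w$, but the regions must have error $\eta\le w$?*
- **Q2:** *Can one procedure attain this number without any condition on the region boundaries?*

To answer Q2, we introduce Dithered Adaptive Refinement of Thresholds (DART). It draws a randomly shifted grid of performance thresholds and refines the design space only where the response may cross one of them. It stops while its estimate may still be inaccurate in many places, because the thresholds are unlikely to pass through any of those places. Our contributions are the following.

1. **Formulation.** We separate the slack $w$ from the region error $\eta$. We show that every rule that selects undominated designs, whatever costs are revealed later, must contain a sharp separation of the kind we study (Proposition 2.1).

2. **Evaluation complexity (Q1 and Q2).** We give bounds that match up to logarithmic factors for every $\nu$ and $d$, uniformly in $\eta$, $w$ and $\delta$ (Theorems 3.1 and 5.1). At fixed slack and confidence, the exponent of $\eta^{-1}$ is $1+d/(2\nu)$ for $\nu\le1/2$ and $2+(d-1)/(\nu+1/2)$ for $\nu\ge1/2$. For $d\ge2$, all rounded tolerances together therefore cost less than the lower bound of Zheng et al. for one exact tolerance.

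3. **The prices of confidence and slack.** Except when $d=1$ and $\nu>1/2$, the cost initially grows as a power of $1/\delta$. For one tolerance and $\nu>1/2$, the dependence on $w$ changes form at dimension three (Corollary 5.1).

4. **Regret.** With exact tolerances, region error $N^{-\nu/(2\nu+d)}$ forces linear cumulative regret over $N$ evaluations. Any fixed slack makes the same error compatible with sublinear regret (Corollary 5.2).

Several ingredients have precedents. Bisection with local polynomial fits is used by Bachoc et al. (2021) and Croci et al. (2025), and random thresholds are used for replicability by Impagliazzo et al. (2022). Our analysis quantifies the principle that most level sets of a Sobolev function avoid its irregular points (Bourgain et al. 2015). One counting lemma follows the polynomial approach to near-critical values of Yomdin (1983). The lower bound uses bumps, as in Scarlett et al. (2017), but must allow many correct answers. Degenne and Koolen (2019) treat that difficulty as $\delta\to0$, a limit in which the effect studied here disappears.

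Section 2 gives the model, Section 3 the lower bounds, Section 4 the procedure, and Section 5 its guarantees. Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Simulation Model and Rounded Region Guarantees

Let $\mathcal X=[0,1]^d$ and $s=\nu+d/2$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a normalized Matérn kernel with smoothness $\nu>0$. It consists of the restrictions to $\mathcal X$ of functions in $H^s(\mathbb R^d)$, and its norm is equivalent to the least $H^s$ norm of an extension (Wendland 2004, Chapter 10).

A procedure chooses designs $x_t$ sequentially, possibly at random, and observes $f(x_t)$ plus conditionally $\sigma$-sub-Gaussian noise. As in Zheng et al. (2026), $\mathcal F_K$ is the class of $f$ with $\|f\|_{\mathcal H}\le B$ such that, for every $0<u\le u_0$, the set $\{f^\star-f\le u\}$ is covered by $K$ balls of radius $c_\rho u^{1/\alpha}$. We allow $K=\infty$, which removes the covering condition.

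Set $\mathcal S_\tau=\varnothing$ for $\tau\le0$. A pair $(I,O)$ is *correct at $\tau$*, with slack $w$ and error $\eta$, if for some $\tau'\in[\tau-w,\tau]$,
$$I\subseteq\mathcal S_{\tau'}\subseteq O,\qquad O\setminus I\subseteq\{x:|f^\star-f(x)-\tau'|\le\eta\}.\tag{1}$$
The case $w=0$ is the guarantee of Zheng et al. Rounding is downward, so every design in $I$ meets the requested tolerance. We assume $0<\eta\le w\le1$ throughout.

Fix $T>0$. Let $n_{\rm all}(\eta,w,\delta)$ be the least deterministic budget with which some procedure, for every $f\in\mathcal F_K$, is correct at all $\tau\in[0,T]$ on one event of probability at least $1-\delta$. Define $n_{\rm one}(\eta,w,\delta)$ in the same way for the single tolerance $\tau=T$.

Constants $c,C$ depend only on the kernel, $d,B,\sigma,T$, and the covering parameters other than $K$. With $\mathcal L=\log(2/(\eta\delta))$, we write $X\lesssim Y$ for $X\le C\mathcal L^CY$. The notation $\widetilde\Theta$ suppresses the same factors.

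### 2.2 From Sharp Cuts to Decisions

Call $I$ a *cut* for $f$ at $\tau$ if
$$\mathcal S_{\tau-2w}\subseteq I\subseteq\mathcal S_\tau,\qquad f(x)\le f(x')+\eta\quad\text{for all }x\notin I,\ x'\in I.\tag{2}$$
The inner set in (1) is a cut, since performance gaps are below $\tau'$ inside it and at least $\tau'-\eta$ outside it.

A manager may want decisions only. A *decision rule* takes a finite list of distinct designs, in order of increasing cost, and selects one entry or none. An entry is *passed over* if it precedes the selection, or if nothing is selected. The rule is *sound* for $f$ at $\tau$ if, for every list:

1. a selected design lies in $\mathcal S_\tau$;
2. no design passed over lies in $\mathcal S_{\tau-2w}$;
3. no design passed over outperforms the selection by more than $\eta$.

**Proposition 2.1.** *If $I$ is a cut, then selecting the first entry in $I$ is sound. Conversely, every decision rule determines a set that is a cut at $\tau$ for every $f$ for which the rule is sound at $\tau$.*

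*Proof.* The first claim follows from (2). For the second, let $\mathcal G$ be the set of functions for which the rule is sound. Call a list $x_0,\dots,x_k$ a chain if $x_0\notin\mathcal S_\tau(f_0)$ for some $f_0\in\mathcal G$ and, for each $i\ge1$, $f_i(x_{i-1})>f_i(x_i)+\eta$ for some $f_i\in\mathcal G$. By conditions 1 and 3, the rule selects nothing from a chain.

Let $I$ be the set of designs on no chain, and fix $f\in\mathcal G$. One-point chains give $I\subseteq\mathcal S_\tau$, and condition 2 gives $\mathcal S_{\tau-2w}\subseteq I$. If $x\notin I$ and $f(x)>f(x')+\eta$, take a chain ending at $x$. Either it contains $x'$, or $x'$ can be appended. Hence $x'\notin I$. ∎

### 2.3 Local Interpolation and Smoothness

Let $\mathcal D_j$ be the family of closed dyadic cubes in $\mathcal X$ of side $\ell_j=2^{-j}$, and put $r=\lceil s\rceil$. For such a cube $Q$, let $P_Q$ be the polynomial of degree at most $r$ in each variable that interpolates $f$ at the $(r+1)^d$ equally spaced nodes of $Q$, including its vertices. Write
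$$e_Q=\max_Q|f-P_Q|,\qquad \omega_Q=\max_QP_Q-\min_QP_Q.$$

**Lemma 2.1.** *There is a constant $A\ge1$ such that, with $a_j=A\ell_j^\nu$, every $f$ with $\|f\|_{\mathcal H}\le B$ satisfies*
$$\sum_{Q\in\mathcal D_j}e_Q^2\le a_j^2.\tag{3}$$
*Moreover, $\sum_{Q\in\mathcal D_j}\omega_Q^d\le C$ if $d\ge2$, and $\sum_{Q\in\mathcal D_j}\omega_Q^2\le C(j+1)^2\ell_j^{\min\{2\nu,1\}}$ if $d=1$.*

A uniform confidence band must allow for the error $a_j$ on every cube. By (3), only a few cubes can have an error that large. Rounding allows a procedure to exploit this.

## 3 The Irreducible Cost of a Sharp Cut

Two kinds of response surface determine the complexity. The first is nearly flat around the threshold. The second crosses the threshold on about $m$ parallel sheets, where the norm bound permits a slope of order $m^{1-s}$. Their spatial resolutions are
$$h_{\rm flat}=\max\bigl\{\eta^{1/\nu},(\delta w\eta)^{1/(2\nu)}\bigr\},\qquad h(m)=\max\bigl\{\eta^{1/\nu},(\delta w\eta^2m^{s-1})^{1/(2\nu+1)}\bigr\},$$
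and their evaluation costs are
$$\Phi_{\rm flat}=\frac{h_{\rm flat}^{-d}}{\eta w},\qquad \Phi(m)=\frac{m\,h(m)^{1-d}}{\eta^2}.$$
Define
$$\Psi_{\rm all}=\min\Bigl\{\eta^{-2-d/\nu},\ \Phi_{\rm flat}+\frac{\Phi(1)}{w}\Bigr\},\qquad \Psi_{\rm one}=\Phi_{\rm flat}+\max_{1\le m\le w^{-1/s}}\Phi(m).\tag{4}$$
Note that $w^{-2-d/\nu}\le\Phi_{\rm flat}\le\eta^{-2-d/\nu}$. At $w=\eta$, both quantities in (4) have the exact-tolerance order $\eta^{-2-d/\nu}$.

**Theorem 3.1 (Minimax lower bounds).** *Let $\alpha>\nu$ or $\alpha\ge2$, and let the noise be independent $N(0,\sigma^2)$. For every sufficiently small fixed $T>0$, there are $K_0,w_0,c>0$ such that, for $K_0\le K\le\infty$, $0<\eta\le w\le w_0$ and $0<\delta\le1/10$,*
$$n_{\rm all}\ge c\,\Psi_{\rm all},\qquad n_{\rm one}\ge c\,\Psi_{\rm one}.$$
*The bounds remain true if the procedure is given the maximizer and $f^\star$, and need only return sound decision rules. The same quantities bound its worst-case expected cumulative regret from below.*

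The usual construction hides one bump of radius $\eta^{1/\nu}$ near the boundary. It fails here, because the procedure chooses the boundary and will rarely meet that bump. We instead hide a string of bumps that lies across the level sets and obstructs a fraction of order $\delta$ of the possible cuts. The bumps share one norm budget, so a longer string needs wider bumps. This is how $\delta$ and $w$ enter the resolutions above.

## 4 Dithered Adaptive Refinement of Thresholds (DART)

The design rests on an informal count. At side length $h$, at most about $h^{2\nu}/\eta^2$ cubes have interpolation error above $\eta$. On a surface of unit slope, each affects thresholds in an interval of length about $\eta+h$. A random grid of spacing $w$ misses all these intervals with probability $1-\delta$ once $(\eta+h)h^{2\nu}/\eta^2$ is below $\delta w$. Slopes vary and may be unbounded, so DART applies this test cube by cube.

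**Parameters.** Put $b=w/3$, $\epsilon=\eta/4$, $J=\min\{j:a_j\le\epsilon\}$, $q=\lceil\log_2(4/\delta)\rceil$, and
$$\kappa=\frac{\delta b}{20q(J+1)},\qquad \epsilon_j=\max\bigl\{\epsilon,\min\{a_j,a_j^2/\kappa\}\bigr\},\qquad \theta_j=\frac{\kappa\epsilon^2}{a_j^2}.\tag{5}$$
To *fit $Q$ to accuracy $u$*, average $\lceil C_0\mathcal Lu^{-2}\rceil$ fresh evaluations at each node of $Q$, and let $\widehat P_Q$ interpolate the averages. Here $C_0$ is a large constant.

Let $\mathcal T$ be $[0,T]$ or $\{T\}$, and let $\Psi$ be $\Psi_{\rm all}$ or $\Psi_{\rm one}$ accordingly. Each round has budget $\bar n=C\mathcal L^C\Psi$, with $C$ sufficiently large.

**Algorithm 1 (DART).**

1. At the first level $j$ with $a_j\le b/2$, fit every cube to accuracy $b/2$. Let $\widehat f^\star$ be the largest fitted value.
2. Begin a round by drawing $U$ uniformly from $[0,1)$. For $\tau\in\mathcal T$, let $y_\tau$ be the point of $b(\mathbb Z+U)$ in $W_\tau=[\widehat f^\star-\tau+b,\ \widehat f^\star-\tau+2b)$. Put $Y=\{y_\tau:\tau\in\mathcal T\}$.
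3. Process cubes recursively, starting from $\mathcal X$. Fit $Q\in\mathcal D_j$ to accuracy $\epsilon_j$ and form
$$\Omega_Q=\bigl[\min_Q\widehat P_Q-2\epsilon_j,\ \max_Q\widehat P_Q+2\epsilon_j\bigr].$$
If $j<J$, $\Omega_Q\cap Y\ne\varnothing$ and $|\Omega_Q|>\theta_j$, process the $2^d$ children of $Q$. Otherwise declare $Q$ a leaf.
4. If the round would exceed $\bar n$ evaluations, abandon it and return to step 2. After $q$ abandoned rounds, stop with an arbitrary output.
5. When a round finishes, assign each $x$ to a leaf $Q\in\mathcal D_j$ containing it, and return
$$I_\tau=\{x:\widehat P_Q(x)-2\epsilon_j>y_\tau\},\qquad O_\tau=\{x:\widehat P_Q(x)+2\epsilon_j>y_\tau\}.$$

**Remark 4.1.** The functions $\widehat P_Q\pm2\epsilon_j$ are not confidence bands for $f$. They are reliable only for comparisons with the thresholds in $Y$. DART reports each threshold $y_\tau$ exactly. The rounded tolerance $\tau'=f^\star-y_\tau$ is therefore known as accurately as $f^\star$ is, and always to within $w$.

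## 5 Theoretical Guarantees for Rounded Region Learning

### 5.1 Evaluation Complexity

**Theorem 5.1 (Evaluation complexity of DART).** *Let $\nu>0$, $d\ge1$, $0<\eta\le w\le1$ and $0<\delta\le1/10$. For every $f$ with $\|f\|_{\mathcal H}\le B$, with probability at least $1-\delta$, DART is correct at every $\tau\in\mathcal T$. It always uses at most $C\mathcal L^C\Psi$ evaluations. Hence, in the range of Theorem 3.1,*
$$n_{\rm all}=\widetilde\Theta(\Psi_{\rm all}),\qquad n_{\rm one}=\widetilde\Theta(\Psi_{\rm one}).$$

By Proposition 2.1, these are also the minimax costs of sound decision rules. The next corollary evaluates (4) in its main regimes.

**Corollary 5.1.** *In the range of Theorem 3.1, the following hold.*

*(a) For fixed $w$ and $\delta$, both complexities are $\widetilde\Theta\bigl(\eta^{-(2\nu+d)/(\nu+\min\{\nu,1/2\})}\bigr)$.*

*(b) For fixed $w$ and $\delta=\eta$, both are $\widetilde\Theta\bigl(\eta^{-2-(d-\min\{\nu,1\})/\nu}\bigr)$.*

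*(c) If $\nu\le1/2$ and $\delta w\ge\eta$, both are $\widetilde\Theta\bigl(\delta^{-d/(2\nu)}(\sqrt{\eta w})^{-(2+d/\nu)}\bigr)$.*

*(d) Let $\nu>1/2$ and $\delta w\ge\eta^a$, where $a=\min\{1/\nu,(2\nu-1)/(2\nu+1)\}$. Then*
$$n_{\rm all}=\widetilde\Theta\Bigl(\eta^{-\frac{2\nu+d}{\nu+1/2}}\,\delta^{-\frac{d-1}{2\nu+1}}\,w^{-\frac{2\nu+d}{2\nu+1}}\Bigr),\qquad n_{\rm one}=\widetilde\Theta\Bigl(\eta^{-\frac{2\nu+d}{\nu+1/2}}\,\delta^{-\frac{d-1}{2\nu+1}}\,w^{-\frac{\max\{2,d-1\}}{2\nu+1}}\Bigr).$$

The table compares the exponents of $\eta^{-1}$. Its first two rows are from Zheng et al. (2026, Theorems 3.1 and 3.2, Corollary 5.1).

| Requirement | Exponent | $\nu=\frac12$, $d=4$ | $\nu=\frac32$, $d=4$ |
|---|---|---|---|
| All exact tolerances | $2+d/\nu$ | $10$ | $14/3$ |
| One exact tolerance (lower bound) | $2+(d-1)/\nu$ | $8$ | $4$ |
| All tolerances, fixed $w$, $\delta=\eta$ | $2+(d-\min\{\nu,1\})/\nu$ | $9$ | $4$ |
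| All tolerances, fixed $w$ and $\delta$ | $(2\nu+d)/(\nu+\min\{\nu,\frac12\})$ | $5$ | $7/2$ |

For $\nu\ge1$, rounding gives two separate savings. It lowers the dimension from $d$ to $d-1$, as a regular boundary would. It also raises the effective smoothness from $\nu$ to $\nu+1/2$, and this second saving is lost as $\delta$ decreases. For $\nu\le1/2$ and fixed confidence, part (c) says that the cost is the exact-tolerance cost at the geometric mean of $\eta$ and $w$.

In part (d), the hardest surface for one tolerance depends on the dimension. For $d\le2$, it crosses the threshold as often as possible. For $d\ge4$, it crosses a bounded number of times, as steeply as possible. For $d=3$, all these surfaces are equally hard.

### 5.2 The Regret Cost of Rounded Region Learning

Let $R_N=\sum_{t\le N}\{f^\star-f(x_t)\}$ and $\rho_N=\min\{(K/N)^{1/(2+d/\nu-d/\alpha)},N^{-1/(2+d/\nu)}\}$. For $\alpha>\nu$ and $K,N$ above fixed thresholds, the minimax expected cumulative regret on $\mathcal F_K$ is $N\rho_N$ up to powers of $\log N$ (Zheng et al. 2026, Theorems 5.2 and 5.3).

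**Corollary 5.2.** *Assume these conditions and those of Theorem 3.1, and let $N$ be at least twice the budget of DART. Among $N$-evaluation procedures that are correct at all $\tau\in[0,T]$ with probability at least $1-\delta$, the least worst-case value of $\mathbb ER_N$ is $\max\{N\rho_N,\Psi_{\rm all}\}$, up to constants and powers of $\mathcal L$ and $\log N$.*

For fixed $w$ and $\delta$, the error $\eta=N^{-\nu/(2\nu+d)}$ thus adds regret of order $N^{\max\{1/2,\,2\nu/(2\nu+1)\}}$, up to logarithmic factors. For $\nu\le1/2$, this is no larger than the regret of optimization alone. With exact tolerances, the same error forces linear regret (Zheng et al. 2026, Theorem 5.4).

## 6 Conclusions and Discussion

Much of the cost of identifying a near-optimal region comes from insisting on a particular threshold. If the threshold may move slightly, equally sharp regions can be found with polynomially fewer evaluations. Formula (4) gives the saving at every slack and confidence level, and no sound decision rule can improve on it.

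We have not optimized the logarithmic factors or tested DART numerically. We also hold $T$ fixed and take $K$ large relative to it. The sharp joint dependence on $K$ and $T$, and adaptation to unknown smoothness, remain open.

# Appendices

## A Proofs of the Main Results

### A.1 Proof of Theorem 3.1

The following testing lemma, proved in Appendix B.2, allows the procedure to choose its answer after seeing the data.

**Lemma A.1.** *Let $\delta\le1/10$, and suppose a fixed-budget procedure is correct with probability at least $1-\delta$ under each of $g,f_1,\dots,f_M$, with independent $N(0,\sigma^2)$ noise. Assume that $\sum_i(f_i-g)^2\le\Delta^2\mathbf 1_E$. Assume also that every output correct for $g$ is incorrect for at least $M_0\ge4\delta M$ of the $f_i$. Then the number $N_E$ of evaluations in $E$ satisfies $\mathbb E_gN_E\ge\sigma^2M_0/(8\Delta^2)$.*

By Section 2.2, an output of either type determines, at each tolerance, a set that is a cut for every function for which the output is correct. We use only this property.

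**A common peak.** Put $x^\star=(7/8,1/2,\dots,1/2)$ and $\beta=\min\{\alpha,2\}$. Let $\chi_0$ be smooth and $[0,1]$-valued, equal to one near $x^\star$, and supported within distance $1/16$ of $x^\star$. Set
$$g_0(x)=-1+\chi_0(x)(1-\|x-x^\star\|^\beta).$$
This function belongs to $\mathcal H$. It is smooth if $\beta=2$. Otherwise $\beta>\nu$, and a smooth cutoff of $\|x\|^\beta$ then lies in $H^s$ (Zheng et al. 2026, Lemma B.1). Take $T\le1$ with $T\|g_0\|_{\mathcal H}\le B/4$.

Every function below has the form $f=Tg_0+v$, where $v\le T/2$ and $v=0$ for $x_1\ge3/4$. Such an $f$ has maximum zero at $x^\star$, and
$$-f(x)\ge(T/2)\min\{1,\|x-x^\star\|^\beta\}.$$
For $u<T/2$, the set $\{-f\le u\}$ therefore lies in a ball of radius $(2u/T)^{1/\alpha}$. That ball, and the whole cube when $u\ge T/2$, is covered by a bounded number $K_0$ of balls of radius $c_\rho u^{1/\alpha}$. Thus $f\in\mathcal F_K$ whenever $K\ge K_0$ and $\|v\|_{\mathcal H}\le3B/4$.

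**The baseline.** Let $\varphi$ be smooth and 1-periodic, with $|\varphi|\le1/2$ and $\varphi(t)=t$ for $|t|\le1/4$. Let $\chi\in C_c^\infty(\mathbb R^d)$ be $[0,1]$-valued, equal to one on $\mathcal X\cap\{x_1\le1/2\}$, and zero for $x_1\ge3/4$. For real $m\ge8$, define
$$g=Tg_0+c_0m^{-s}\chi(x)\varphi(mx_1),\qquad G=c_0m^{1-s}.$$
Interpolation between $L^2$ and $H^r$ gives $\|\chi\,\varphi(mx_1)\|_{H^s}\le Cm^s$. A small fixed $c_0\le T$ therefore gives the second term of $g$ norm at most $B/4$.

For integers $1\le i\le m/4$, let $\Gamma_i=\{x\in\mathcal X:|x_1-i/m|\le1/(4m)\}$. On this sheet, $g(x)=-T+G(x_1-i/m)$. The sheet $\Gamma_1$ will never be perturbed. There are at least $m/12$ other sheets; let $E$ be their union.

Choose $h>0$ and an integer $L\ge1$ such that, with $\bar w=\max\{w,Gh\}$ and a large constant $C_1$,
$$32mL\bar w\le G,\qquad h^{2\nu}\ge C_1\eta^2\max\Bigl\{1,\frac{\delta w}{\max\{\eta,Gh\}}\Bigr\}.\tag{6}$$
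We test the tolerances $\tau_l=T-8l\bar w\in(0,T]$, for $0\le l<L$. By (6), we have $h\le1$, and the disjoint intervals $(-\tau_l-2\bar w,-\tau_l+6\bar w)$ lie in the range of $g$ on each sheet.

**The alternatives.** Take $\psi\in C_c^\infty((-1,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1/2,1/2]^d$. For $z\in h\mathbb Z^d$, call $z+[-h/2,h/2]^d$ the *core* of $z$.

Fix a sheet index $i\ge2$, an index $l$, and $z'\in h\mathbb Z^{d-1}\cap[0,1]^{d-1}$. The corresponding *row* consists of the lattice points $(z_1,z')$ whose cores meet
$$\Gamma_i\cap\{-\tau_l\le g\le-\tau_l+4\bar w\}.$$
A row has at most $4\bar w/(Gh)+2\le6\bar w/(Gh)$ points. Within $\mathcal X$, their bumps $\psi((\cdot-z)/h)$ are supported in $\Gamma_i\cap\{-\tau_l-2\bar w<g<-\tau_l+6\bar w\}$. The rows are therefore disjoint, and there are at least $mLh^{1-d}/12$ of them.

Put $p=\lceil\eta/(Gh)\rceil$ and $P=\lfloor p/(4\delta)\rfloor$, so that $P\ge\max\{p,p/(8\delta)\}$. Number the points of each row consecutively and divide them into residue classes modulo $P$. For each nonempty class $Z$, define
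$$f_Z=g-4\eta\sum_{z\in Z}\psi((\cdot-z)/h).$$
Its size satisfies
$$|Z|\le1+\frac{48\delta\bar w}{\max\{\eta,Gh\}}\le49\max\Bigl\{1,\frac{\delta w}{\max\{\eta,Gh\}}\Bigr\}.$$
By bounded overlap, a sum of $|Z|$ distinct integer translates of $\psi$ has $H^r$ norm, and hence $H^s$ norm, at most $C|Z|^{1/2}$. Rescaling by $h\le1$ multiplies the $H^s$ norm by at most $h^{-\nu}$. Thus (6) gives
$$\|f_Z-g\|_{\mathcal H}\le C\eta|Z|^{1/2}h^{-\nu}\le B/2,$$
and $f_Z\in\mathcal F_K$. Each lattice point is used at most once, so $\sum_Z(f_Z-g)^2\le(2^{d+2}\eta)^2\mathbf 1_E$.

**Every cut fails for many alternatives.** Let $I$ be a cut for $g$ at $\tau_l$, and put $y=\inf_{I\cap\Gamma_1}g$. By (2), we have $-\tau_l\le y\le-\tau_l+2w$, and $I$ contains every $x$ with $g(x)>y+\eta$.

Suppose $I$ is also a cut for $f_Z$. Points of $\Gamma_1$ with $g$ just below $y$ lie outside $I$, and $f_Z=g$ there. Hence $f_Z\ge y-\eta$ on $I$. It follows that no core of $Z$ contains a point $x$ with $y+\eta<g(x)\le y+2\eta$, since such a point would lie in $I$ and satisfy $f_Z(x)\le y-2\eta$.

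In each sheet, these points form a slab of thickness $\eta/G$. In every row with index $l$, at least $p$ consecutive cores meet the slab, and they represent at least $p$ distinct classes. An output correct for $g$ is therefore incorrect for at least $p$ alternatives per row, out of at most $p/(4\delta)$. Lemma A.1 gives
$$\mathbb E_gN_E\ge c\,\eta^{-2}mLh^{1-d}\max\{1,\eta/(Gh)\}.\tag{7}$$

**Choice of parameters.** Let $\bar m=(c_0/(32w))^{1/s}$, which is at least 8 when $w_0$ is small. For $L=1$, the first condition in (6) says that $m\le\bar m$ and $32mh\le1$. For $m\le\bar m\le w^{-1/s}$, the bound $\eta\le w$ gives
$$m\max\{h_{\rm flat},h(m)\}\le\max\bigl\{w^{1/\nu-1/s},\,w^{2(1-\nu/s)/(2\nu+1)}\bigr\},$$
which tends to zero with $w$. Each of the following choices therefore satisfies (6), for a large constant $C_2$ and small $w_0$.

- Take $L=1$, $m=\bar m$ and $h=C_2h_{\rm flat}$. Then $m/G=1/(32w)$, so (7) is at least $c\Phi_{\rm flat}$.
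- Take $L=1$, $8\le m\le\bar m$ and $h=C_2h(m)$. Then (7) is at least $c\Phi(m)$. Changing $m$ by a bounded factor changes $\Phi(m)$ by a bounded factor, so this covers $1\le m\le w^{-1/s}$.
- Take $m=8$, $h=C_2h(1)$ and $L=\lfloor G/(256\bar w)\rfloor$. Then (7) is at least $c\Phi(1)/\max\{w,h(1)\}$. If $h(1)>w$, then $h(1)^{2\nu+1}>w\eta^2$. This forces $h(1)=\eta^{1/\nu}$, and the bound is $c\eta^{-2-d/\nu}$.

The first two choices use only the tolerance $T$ and give $c\Psi_{\rm one}$. The first and third give $c\Psi_{\rm all}$. All functions share the maximizer $x^\star$ and the maximum zero, so revealing these changes nothing. Finally, each evaluation in $E$ has gap at least $T/2$ under $g$, which gives the regret claim. ∎

### A.2 Proof of Theorem 5.1

For one tolerance we need the following count, proved in Appendix B.3.

**Lemma A.2.** *Let $\nu>1/2$, $j\le J$, $t>0$ and $G=t/\ell_j$, and let $W$ be an interval of length $b$. The number $n(t)$ of cubes $Q\in\mathcal D_j$ with $t<\omega_Q\le2t$ and $\operatorname{dist}(P_Q(Q),W)\le t$ satisfies*
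$$n(t)\lesssim(1+b/t)\,\ell_j^{1-d}\,\mathcal A.$$
*Here $\mathcal A=w^{-1/s}$ if $d=1$, and $\mathcal A=G^{-1/(s-1)}$ if $d\ge2$. If $d\ge3$, one may also take $\mathcal A=G^{1-d}$.*

**The noise event.** DART makes at most $Cq\eta^{-d/\nu}$ fits. Interpolation magnifies nodal errors by at most a constant. For large $C_0$, the sub-Gaussian tail bound and a union bound therefore give an event $\mathcal E$, of probability at least $1-\delta/2$, on which every fit to accuracy $u$ satisfies $\max_Q|\widehat P_Q-P_Q|\le u$.

On $\mathcal E$, we have $|\widehat f^\star-f^\star|\le b$, so $\tau'=f^\star-y_\tau$ lies in $[\tau-w,\tau]$. For $Q\in\mathcal D_j$, define the deterministic interval
$$\overline\Omega_Q=\bigl[\min_QP_Q-3\epsilon_j,\ \max_QP_Q+3\epsilon_j\bigr].$$
On $\mathcal E$, we have $\Omega_Q\subseteq\overline\Omega_Q$ and $|\Omega_Q|\ge\omega_Q+2\epsilon_j\ge|\overline\Omega_Q|/3$. We also use that the grid $b(\mathbb Z+U)$ meets a fixed set of measure $v$ with probability at most $v/b$.

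**Correctness.** Work on $\mathcal E$. Fix a leaf $Q\in\mathcal D_j$ and a threshold $y=y_\tau$. We determine when (1) can fail at a point assigned to $Q$.

Suppose first that $y\notin\Omega_Q$. All points assigned to $Q$ are then accepted, or all are rejected. An error requires $e_Q>\epsilon_j$ and
$$y\in\bigl[\min_QP_Q-e_Q,\ \min_QP_Q\bigr]\cup\bigl[\max_QP_Q,\ \max_QP_Q+e_Q\bigr].$$
No cube has $e_Q>\epsilon_j$ if $\epsilon_j\ge a_j$. Otherwise $\epsilon_j\ge a_j^2/\kappa$. By (3), the total length of these intervals over $\mathcal D_j$ is then at most
$$2\sum_{e_Q>\epsilon_j}e_Q\le2a_j^2/\epsilon_j\le2\kappa.$$

Suppose next that $y\in\Omega_Q$. Since $Q$ is a leaf, either $j=J$ or $\theta_j\ge|\Omega_Q|\ge\epsilon$. In the latter case $a_j^2/\kappa=\epsilon^2/\theta_j\le\epsilon$, so $\epsilon_j=\epsilon$ in both cases. If $e_Q\le\epsilon$, then $|f-\widehat P_Q|\le2\epsilon$ on $Q$, and (1) holds there with error $4\epsilon=\eta$. An error therefore requires $e_Q>\epsilon$, and hence $j<J$, $|\overline\Omega_Q|\le3\theta_j$ and $y\in\overline\Omega_Q$. By (3), at most $a_j^2/\epsilon^2$ cubes have $e_Q>\epsilon$. These intervals thus have total length at most $3\theta_ja_j^2/\epsilon^2=3\kappa$.

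Together, the exceptional intervals form a deterministic set of measure at most $5\kappa(J+1)$. The probability that any of the $q$ grids meets it is at most $5q\kappa(J+1)/b=\delta/4$. If none does, then on $\mathcal E$ every finished round is correct.

**The cost of a round.** By (5), we have $\epsilon_j\le\epsilon_0=A$ and $\epsilon_{j+1}\ge4^{-\nu}\epsilon_j$. On $\mathcal E$, a round therefore requests at most
$$N(U)=C\mathcal L\Bigl(1+\sum_{j<J}\epsilon_j^{-2}\,\#\{Q\in\mathcal D_j:|\overline\Omega_Q|>\theta_j,\ \overline\Omega_Q\cap Y\ne\varnothing\}\Bigr)$$
evaluations. Given step 1, this quantity depends only on $U$. We show that $\mathbb E_UN(U)\lesssim\Psi$. Since $J\lesssim1$, it suffices to treat one level $j<J$. Write $\ell=\ell_j$, and note that $\kappa\gtrsim\delta w$.

*Flat cubes.* A cube with $\omega_Q\le6\epsilon_j$ has $|\overline\Omega_Q|\le12\epsilon_j$. It is counted only if $\theta_j<12\epsilon_j\le12\max\{\epsilon,\epsilon^2/\theta_j\}$. This implies $\theta_j<12\epsilon$, that is, $a_j^2>\kappa\epsilon/12$. Since also $a_j>\epsilon$, we obtain $\ell\gtrsim h_{\rm flat}$. The expected contribution of these cubes to the sum is at most
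$$\epsilon_j^{-2}\ell^{-d}\cdot12\epsilon_j/b\lesssim\Phi_{\rm flat}.$$

Every other counted cube has $|\overline\Omega_Q|\le2\omega_Q$ and $\omega_Q>t_j:=\max\{6\epsilon_j,\theta_j/2\}$. Call these cubes *steep*. For $t\ge t_j$, (5) gives
$$\ell\gtrsim\eta^{1/\nu},\qquad \ell^{2\nu}t\gtrsim\delta w\eta^2,\qquad\text{and hence}\qquad\max\{\ell,t\}\gtrsim h(1).\tag{8}$$

*Steep cubes, all tolerances.* Their expected contribution is at most $C\eta^{-2}w^{-1}S$, where $S=\sum_{\omega_Q>t_j}\omega_Q$. We bound $S$ by Lemma 2.1.

- If $d\ge2$, Hölder's inequality gives $S\le C\ell^{1-d}$. Also $S\le t_j^{1-d}\sum\omega_Q^d\le Ct_j^{1-d}$. Hence $S\lesssim h(1)^{1-d}$ by (8).
- If $d=1$ and $\nu\ge1/2$, the Cauchy–Schwarz inequality gives $S\lesssim1$.
- If $d=1$ and $\nu<1/2$, then $t_j\ge\min\{a_j,a_j^2\}\ge\ell^{2\nu}$, so $S\le t_j^{-1}\sum\omega_Q^2\lesssim1$.

In each case the contribution is $\lesssim\Phi(1)/w$. Counting every cube also gives $N(U)\lesssim\eta^{-2-d/\nu}$. Thus $\mathbb E_UN(U)\lesssim\Psi_{\rm all}$.

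*Steep cubes, one tolerance.* If $\nu\le1/2$, then $h(1)\le\eta$. Therefore $h(1)^{2\nu}\ge\max\{\eta^2,\delta w\eta^2/h(1)\}\ge h_{\rm flat}^{2\nu}$, and
$$\Phi(1)/w\le\Phi_{\rm flat}.\tag{9}$$
The preceding bound then suffices.

Now let $\nu>1/2$. Group the steep cubes by $t<\omega_Q\le2t$, for $t=t_j,2t_j,4t_j,\dots$. Since $\omega_Q\le C$, there are at most $C\mathcal L$ groups. A cube can be counted only if $P_Q(Q)$ is within $3\epsilon_j\le t$ of $W_T$, and then with probability at most $\min\{1,4t/b\}$. Lemma A.2 and the bound $n(t)\le\ell^{-d}$ show that one group contributes
$$\lesssim\eta^{-2}\ell^{1-d}\min\{G/w,\mathcal A\},\qquad G=t/\ell.\tag{10}$$
For $d=1$, this is at most $\Phi(w^{-1/s})$. For $d\ge2$, put $m=G^{-1/(s-1)}$, so that $\ell\gtrsim h(m)$ by (8). There are four cases.

- If $1\le m\le w^{-1/s}$, then (10) is $\lesssim\Phi(m)$.
- If $m>w^{-1/s}$, then $G/w\le w^{-1/s}$ and $h(m)\ge h(w^{-1/s})$. Hence (10) is $\lesssim\Phi(w^{-1/s})$.
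- If $m<1$ and $d=2$, then $h(m)\ge m^{\nu/(2\nu+1)}h(1)\ge mh(1)$. Hence (10) is $\lesssim\Phi(m)\le\Phi(1)$.
- If $m<1$ and $d\ge3$, take $\mathcal A=G^{1-d}$. Since $t>\ell$, (8) shows that (10) is at most $\eta^{-2}t^{1-d}\lesssim\Phi(1)$.

Thus $\mathbb E_UN(U)\lesssim\Psi_{\rm one}$.

**Conclusion.** Choose the constant in $\bar n$ so that $\bar n\ge2\mathbb E_UN(U)$ for every $f$ and every outcome of step 1. By Markov's inequality and independence, all $q$ offsets have $N(U)>\bar n$ with probability at most $2^{-q}\le\delta/4$. The total failure probability is at most $\delta/2+\delta/4+\delta/4=\delta$. Step 1 costs $\lesssim w^{-2-d/\nu}\le\Phi_{\rm flat}\le\Psi$, and the rounds cost at most $q\bar n\lesssim\Psi$. ∎

### A.3 Proofs of Corollaries 5.1 and 5.2

For fixed $w$, both quantities in (4) have the order of $\Phi_{\rm flat}+\Phi(1)$. If $\delta$ is also fixed, these two terms have orders $\eta^{-(2\nu+d)/(2\nu)}$ and $\eta^{-(2\nu+d)/(\nu+1/2)}$, which gives (a). If $\delta=\eta$, then $\Phi_{\rm flat}$ has order $\eta^{-1-d/\nu}$, and $\Phi(1)\le\eta^{-2-(d-1)/\nu}$, with equality for $\nu\ge1$. This gives (b). Part (c) follows from (9) and $c\Phi_{\rm flat}\le n_{\rm one}\le n_{\rm all}$.

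For (d), the choice of $a$ gives
$$\Phi_{\rm flat}\le(\delta w\eta)^{-s/\nu}\le\eta^{-2s/(\nu+1/2)}\le\Phi(1).$$
Since $\delta w\ge\eta^{1/\nu}$, we have $\Phi(1)/w\le\eta^{-2-d/\nu}$, and $h(m)$ equals its second argument for $m\ge1$. Therefore
$$\Phi(m)=m^{s(3-d)/(2\nu+1)}\,\eta^{-2}(\delta w\eta^2)^{-(d-1)/(2\nu+1)}.$$
The maximum in (4) is attained at $m=w^{-1/s}$ if $d\le3$, and at $m=1$ if $d\ge3$. Substitution gives (d).

The lower bound in Corollary 5.2 combines Theorem 3.1 with the cited optimization lower bound. For the upper bound, run DART, at regret at most $2B$ per evaluation. Then run the zero-tolerance procedure of Zheng et al. for the remaining evaluations. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 2.1

Extend $f$ to $\mathbb R^d$ with $H^s$ norm at most $CB$. Let $|f|_{s,Q}$ be the top-order Sobolev seminorm on $Q$, in Slobodeckij form if $s$ is not an integer. On the unit cube, every $H^s$ function is within a constant times its seminorm, in $H^s$ norm, of a polynomial of degree less than $s$ (Dupont and Scott 1980). Since $s>d/2$, the same holds in the uniform norm.

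Interpolation reproduces these polynomials and is bounded in the uniform norm. Rescaling gives $e_Q\le C\ell_j^{\nu}|f|_{s,Q}$. The squared seminorms over $\mathcal D_j$ sum to at most $CB^2$, which proves (3).

For a dyadic cube $R$ with parent $R'$, put $D_R=P_R-P_{R'}$, and put $D_{\mathcal X}=P_{\mathcal X}$. Let $\xi_R=\max_R|D_R|$, and let $\ell_R$ be the side of $R$. Since $\xi_R\le e_R+e_{R'}$ and $\xi_{\mathcal X}\le C$, (3) and the equivalence of norms on polynomials give
$$\sum_{R\in\mathcal D_i}\xi_R^2\le C\ell_i^{2\nu},\qquad \max_R\|\nabla D_R\|\le C\xi_R/\ell_R.\tag{11}$$
For $Q\in\mathcal D_j$, we have $P_Q=\sum_{R\supseteq Q}D_R$, so $\omega_Q\le C\sum_{R\supseteq Q}\xi_R\ell_j/\ell_R$. Each $R\in\mathcal D_i$ contains $2^{(j-i)d}$ cubes of $\mathcal D_j$. For $p\ge2$, Minkowski's inequality therefore gives
$$\Bigl(\sum_{Q\in\mathcal D_j}\omega_Q^p\Bigr)^{1/p}\le C\sum_{i=0}^j2^{(i-j)(1-d/p)}2^{-i\nu}.$$
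Taking $p=\max\{2,d\}$ proves the remaining claims. ∎

### B.2 Proof of Lemma A.1

Let $\mathbb P_i$ be the law of the history and output under $f_i$. Put $Z_i=d\mathbb P_i/d\mathbb P_g$ and $K_i=\operatorname{KL}(\mathbb P_g,\mathbb P_i)$. The chain rule for Gaussian observations gives
$$\sum_iK_i=\frac1{2\sigma^2}\,\mathbb E_g\sum_t\sum_i\{f_i(x_t)-g(x_t)\}^2\le\frac{\Delta^2}{2\sigma^2}\,\mathbb E_gN_E.$$
The function $z-1-\log z$ is nonnegative and exceeds $1/6$ for $z\le1/2$. Its expectation at $Z_i$ under $\mathbb P_g$ is $K_i$, so $\mathbb P_g(Z_i<1/2)\le6K_i$.

Let $F_i$ be the event that the output is incorrect for $f_i$. Then
$$\delta\ge\mathbb P_i(F_i)=\mathbb E_g[Z_i\mathbf 1_{F_i}]\ge\tfrac12\{\mathbb P_g(F_i)-6K_i\}.$$
By assumption, $\sum_i\mathbb P_g(F_i)\ge(1-\delta)M_0$. Summing over $i$ gives
$$\frac{3\Delta^2}{\sigma^2}\,\mathbb E_gN_E\ge(1-\delta)M_0-2\delta M\ge0.4M_0,$$
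which proves the lemma. ∎

### B.3 Proof of Lemma A.2

Let $F_i$ equal $P_Q$ on each $Q\in\mathcal D_i$. It is continuous, because neighboring interpolants share the nodes on their common face. Write $F=F_j$ and $\ell=\ell_j$, and let $W'$ be the closed $3t$-neighborhood of $W$. Every counted cube satisfies $F(Q)\subseteq W'$, and $|W'|=b+6t$.

**The case $d=1$.** Here $t\,n(t)\le\int|F'|\mathbf 1\{F\in W'\}$. Let $i$ be the smaller of $j$ and the first level with $\ell_i\le w^{1/s}$. Then $[0,1]$ splits into at most $Cw^{-1/s}$ intervals on which $F_i$ is monotone. The difference $F-F_i$ is zero if $i=j$. Otherwise, by (11) and the Cauchy–Schwarz inequality, its total variation is at most
$$C\sum_{i'>i}\ell_{i'}^{\nu-1/2}\le Cw^{1-1/s}.$$
Consider a monotonicity interval on which $F-F_i$ has variation $v$. The condition $F\in W'$ confines $F_i$ to an interval of length $|W'|+v$, so the integral there is at most $|W'|+2v$. Summing gives $t\,n(t)\le Cw^{-1/s}(b+t)$.

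**The case $d\ge2$.** By the equivalence of norms on polynomials modulo constants, each counted cube satisfies $\sum_k\int_Q|\partial_kF|\ge c_*t\ell^{d-1}$. Put $\gamma=c_*G/(2d)$. Derivatives of size at most $\gamma$ contribute at most half of this lower bound, so
$$\tfrac12c_*t\ell^{d-1}n(t)\le\sum_{k=1}^d\int_{\mathcal X}|\partial_kF|\,\mathbf 1\{|\partial_kF|>\gamma,\ F\in W'\}.\tag{12}$$

Call a dyadic cube $R$ of level at most $j$ *heavy* if $\max_R\|\nabla D_R\|>\gamma/(3(j+1))$. Take a line in direction $k$ that lies in no dyadic face and meets $n$ heavy cubes. Outside these cubes, $|\partial_kF|\le\gamma/3$. Their endpoints divide the rest of the line into at most $2n$ segments.

On one such segment, let $R$ be the smallest heavy cube containing it. No smaller cube meeting its interior is heavy, so $|\partial_k(F-P_R)|\le\gamma/3$ almost everywhere on it. The set where $|\partial_kF|>\gamma$ therefore lies in $\{|\partial_kP_R|>2\gamma/3\}$, which consists of at most $2r$ intervals. On each of them $F$ is monotone, so each contributes at most $|W'|$ to the line integral.

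The line thus contributes at most $4rn|W'|$. Integrating over lines in (12) gives
$$n(t)\le C(1+b/t)\,\ell^{1-d}\sum_{R\text{ heavy}}\ell_R^{d-1}.$$

By (11), a heavy cube has $\xi_R>G'\ell_R$, where $G'=cG/(j+1)$. Level $i$ therefore has at most $\min\{\ell_i^{-d},C\ell_i^{2\nu-2}/G'^2\}$ heavy cubes. Since $s>3/2$, splitting the sum at $\ell_i=G'^{1/(s-1)}$ gives two geometric series:
$$\sum_{R\text{ heavy}}\ell_R^{d-1}\le\sum_i\min\bigl\{\ell_i^{-1},\,C\ell_i^{2s-3}/G'^2\bigr\}\le CG'^{-1/(s-1)}.$$
If $d\ge3$, then $d-1\ge2$, and (11) also gives
$$\sum_{R\text{ heavy}}\ell_R^{d-1}\le G'^{1-d}\sum_R\xi_R^{d-1}\le CG'^{1-d}.$$
Since $j+1\lesssim1$, both bounds take the stated form. ∎
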